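\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\CT}{\ensuremath{\mathrm{CT}(n,t,\epsilon,U)}}

\begin{document}

\title{Tight Bounds on the Quantum Communication Complexity\\ of Closeness Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players hold $t$ classical samples each, drawn from distributions $p$ and $q$ over $[n]$, and want to distinguish $p=q$ from $\|p-q\|_1\ge\epsilon$. Belovs, Castellanos, Le Gall, Malod and Sherstov (2020) gave a quantum protocol with $\tilde O(n/(t\epsilon^2)+1)$ qubits of communication for distributions of low $l_2$-norm, and asked whether the condition on the norm can be dropped. We show that it can, and we determine the complexity up to a constant factor. With shared randomness or entanglement it is $\Theta(n/(t\epsilon^2)+1)$ for arbitrary distributions, for every $\epsilon\le 1/2$ and every $t$ above the information-theoretic threshold. More generally, if one distribution is promised to have $l_2$-norm at most $U$, where $U\ge 3/\sqrt n$, the complexity is $\Theta\big(\frac{n}{t\epsilon^2}\min(1,U\sqrt t)+1\big)$. For small $U$ this is polynomially below the earlier upper bound. Without any shared resource, the complexity has an additional term $\Theta(\log n+\log\log(1/\epsilon))$.
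\end{abstract}

\section{Introduction}

\paragraph{Background.}
In closeness testing one is given samples from two unknown distributions $p$ and $q$ over $[n]$, and must tell whether $p=q$ or $\|p-q\|_1\ge\epsilon$. The number of samples that this takes is known up to a constant factor~\cite{BFR+13,Val11,CDVV14,DK16}. It is the order of the right-hand side of
\begin{equation}\label{ic}
t\ge C\max\big(n^{2/3}\epsilon^{-4/3},\ \sqrt n\,\epsilon^{-2}\big).
\end{equation}
All our statements about closeness testing assume $n\ge2$ and~(\ref{ic}), with $C$ a sufficiently large absolute constant.

Andoni, Malkin and Nosatzki~\cite{AMN19} introduced the two-party version, in which Alice has $t$ samples from $p$, Bob has $t$ samples from $q$, and the cost is the communication between them. They gave a classical protocol with $\tilde O(n^2/(t^2\epsilon^4)+1)$ bits, and a lower bound of $\tilde\Omega(n^2/t^2)$ for $\epsilon=1/2$.

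Belovs, Castellanos, Le Gall, Malod and Sherstov~\cite{BCL+20} kept the samples classical and allowed quantum messages. Their main theorem is a protocol with $\tilde O(n/(t\epsilon^2)+1)$ qubits under the promise $\min(\|p\|_2,\|q\|_2)\le\gamma t\epsilon^2/n$, where $\gamma$ is at most a certain constant $\gamma_0$. They also proved a lower bound of $\tilde\Omega(n/t)$ for $\epsilon=1/2$, $t\le n/\log^{c}n$ and $\gamma=\Omega(1/\sqrt{\log n})$. They left open whether the quantum advantage survives without the promise. We are not aware of any later improvement of these quantum bounds.

\paragraph{Our results.}
Let \CT{} be the two-party problem under the promise $\min(\|p\|_2,\|q\|_2)\le U$. The norm of a distribution lies between $1/\sqrt n$ and $1$, so $U=1$ is the unrestricted problem. Put
\[
\Gamma=\frac{n}{t\epsilon^2}\cdot\min\big(1,\ U\sqrt t\,\big).
\]
Our main result is a protocol for every value of $U$.

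\begin{theorem}\label{th:main}
For all $0<\epsilon\le2$ and $U\ge1/\sqrt n$, there is a quantum protocol with shared randomness that solves \CT{} with probability at least $4/5$ and communicates $O(\Gamma+1)$ qubits. In particular, $O\big(\frac{n}{t\epsilon^2}+1\big)$ qubits suffice for arbitrary $p$ and $q$.
\end{theorem}

This answers the question of~\cite{BCL+20}, and removes the logarithmic factors from their bound. It also gives a polynomial saving within the range that they treat. In their parametrization we have $\Gamma=\min(n/(t\epsilon^2),\gamma\sqrt t)$. If $U=O(1/\sqrt n)$ and $t\le n$, the cost is $O(\sqrt{n/t}/\epsilon^2)$. For constant $\epsilon$ and $t=\Theta(n^{2/3})$, this is $O(n^{1/6})$ qubits in place of $\tilde O(n^{1/3})$.

Our second result shows that the protocol is optimal in all four parameters.

\begin{theorem}\label{th:lb}
For all $0<\epsilon\le1/2$ and $U\ge3/\sqrt n$, every quantum protocol that solves \CT{} with probability at least $2/3$ communicates $\Omega(\Gamma+1)$ qubits, even with unlimited prior entanglement.
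\end{theorem}

Some condition on $U$ is necessary. For $U=1/\sqrt n$ one of the distributions is uniform, and two local uniformity tests solve the problem.

Standard arguments, given in Appendix~\ref{app}, transfer the two theorems to the model with no shared resource.

\begin{corollary}\label{cor:private}
For all $0<\epsilon\le1/2$ and $U\ge3/\sqrt n$, the quantum communication complexity of \CT{} without shared randomness or entanglement is $\Theta\big(\Gamma+\log n+\log\log(1/\epsilon)\big)$.
\end{corollary}

\paragraph{Overview of our main techniques.}
The protocols of~\cite{AMN19,BCL+20} estimate the Euclidean distance between the two vectors of sample counts. Frequent elements make this quantity noisy. The classical protocol therefore starts by agreeing on a way to split them, and no quantum speedup of that step was known. We avoid the step. Each player applies two fixed functions to the counts: an indicator, which detects differences on rare elements, and a shifted square root, which detects differences on frequent ones. The square root is the classical variance-stabilizing transformation for Poisson data~\cite{Ans48}. Treating rare and frequent elements separately goes back to~\cite{BFR+13}, and we use two independent batches of samples per distribution, as in~\cite{DGK+21}.

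Both resulting statistics reduce to estimating the size of an intersection of two sets. The usual quantum counting protocols send an index in each iteration, and so lose a logarithmic factor. In our protocol each player keeps a copy of a position in a graph of bounded degree, and only the moves are communicated. This idea is due to Aaronson and Ambainis~\cite{AA05}, and expanders were used for a related purpose in~\cite{AHL+14,CCH+22}. Our graph is an expander with a weighted path attached to each vertex, along which two hash values are compared bit by bit. We read the intersection size off an approximate null vector of a Hamiltonian on this graph. The vector is built from a flow, in the spirit of~\cite{Bel13}.

For the lower bound we start from the problem of detecting a weak correlation between two random strings. Its hardness follows from Razborov's method of truncating a polynomial~\cite{Raz03}, combined with Bernstein's inequality as in~\cite{NW99}. We then convert correlated strings into Poisson samples \emph{exactly}, which is why no logarithm is lost. The hard distributions hide small perturbations behind common heavy elements, as in~\cite{BFR+13,Val11,DK16,AMN19}.

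\paragraph{Relation with known quantum protocols for gap problems.}
The closest work to our subroutine is by Guan, Huang, Yao and Ye~\cite{GHYY24}. For sets of size $k$ in a universe of size $n\ge 3k$, with intersection size $V\pm\Delta$ and $V\le k/2$, they show that deciding the sign takes $O(\sqrt{kV}\log n/\Delta)$ and $\Omega(\sqrt{kV}/\Delta)$ qubits. Theorem~\ref{th:int} below removes the logarithm when randomness is shared. Chakraborty et al.~\cite{CCH+22} removed the analogous overhead for total symmetric functions, by a method based on exact counting. The lower bound of~\cite{GHYY24} concerns worst-case inputs, whereas we need one for independent samples. The classical communication cost of estimating a correlation from samples was determined in~\cite{HLPS19}.

\paragraph{Open problem.}
Our protocol uses a number of rounds proportional to its cost. We do not know the optimal cost when the number of rounds is limited.

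\section{Preliminaries}

\subsection{Definitions and Notations}

The cost of a protocol is the worst-case number of qubits exchanged, and a classical bit counts as a qubit. Alice announces the output. The success probability is taken over the samples as well as the protocol. Logarithms are to base $2$, and all implied constants are absolute. We write $\|\cdot\|$ for $\|\cdot\|_2$, and $\Poi(\lambda)$ for the Poisson distribution with mean $\lambda\ge0$.

The \emph{occurrence vector} of a list of samples records how often each element of $[n]$ appears. If the number of samples from $p$ is $\Poi(s)$, the coordinates of this vector are independent with laws $\Poi(sp_i)$.

We use four known results.

\begin{fact}[Expanders~\cite{GG81}]\label{f:exp}
There is a constant $c_0>0$ such that, for every perfect square $N\ge4$, some graph on $[N]$ of maximum degree $O(1)$ has a Laplacian with second smallest eigenvalue at least $c_0$.
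\end{fact}

\begin{fact}[Hamiltonian simulation~\cite{LC19,GSLW19}]\label{f:sim}
Let $H=\sum_\ell c_\ell\Lambda_\ell$ be Hermitian, with $c_\ell\ge0$ and $\Lambda_\ell$ unitary. For $\tau\in\RR$ and $0<\delta<1/2$, the controlled version of $e^{i\tau H}$ can be implemented with error $\delta$ using $O(|\tau|\sum_\ell c_\ell+\log(1/\delta))$ controlled applications of $\mathrm{SEL}=\sum_\ell\ket\ell\bra\ell\otimes\Lambda_\ell$ and its inverse. The other gates act only on the control, index and ancilla qubits, and depend only on $\tau$, $\delta$ and the $c_\ell$.
\end{fact}

\begin{fact}[Factorization~\cite{LS09}]\label{f:fac}
For a protocol of cost $c$ with prior entanglement and finite input sets, there are real vectors $a_x,b_y$ of norm at most $2^{c+1}$ such that the acceptance probability on input $(x,y)$ is $\langle a_x,b_y\rangle$.
\end{fact}

\begin{fact}[Bernstein's inequality, see~\cite{BE95}]\label{f:bern}
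A real polynomial $f$ of degree at most $d$ with $|f|\le1$ on $[a,b]$ satisfies $|f'(r)|\le d/\sqrt{(r-a)(b-r)}$ for $a<r<b$.
\end{fact}

\subsection{Two Estimators}\label{sub:est}

Let $s=t/4$, $\lambda_i=sp_i$ and $\mu_i=sq_i$. Let $X,X',Y,Y'$ be vectors with mutually independent coordinates, where $X_i,X_i'\sim\Poi(\lambda_i)$ and $Y_i,Y_i'\sim\Poi(\mu_i)$. We apply the functions
\[
\phi_1(x)=\min(x,1),\qquad \phi_2(x)=\sqrt{\max(x-1,0)}
\]
to vectors coordinatewise. For $j=1,2$ the estimator is
\[
Z_j=\big\langle\phi_j(X)-\phi_j(Y),\ \phi_j(X')-\phi_j(Y')\big\rangle.
\]
Let $m_j(\lambda)$ and $v_j(\lambda)$ be the mean and variance of $\phi_j(\xi)$ for $\xi\sim\Poi(\lambda)$, and put
\[
D_j=\sum_i\big(m_j(\lambda_i)-m_j(\mu_i)\big)^2,\qquad
S_p=\sum_i m_1(\lambda_i)^2,\qquad S_q=\sum_i m_1(\mu_i)^2.
\]
The value $m_1(\lambda)=1-e^{-\lambda}$ lies between $\frac12\min(\lambda,1)$ and $\min(\lambda,1)$. Hence
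\begin{equation}\label{eq:Sp}
S_p\le\min\big(n,\ t,\ t^2\|p\|_2^2\big),
\end{equation}
and likewise for $q$. The first lemma bounds the noise.

\begin{lemma}\label{l:noise}
We have $v_2(\lambda)\le8m_1(\lambda)^2$ for all $\lambda\ge 0$. For $j=1,2$,
\[
\E Z_j=D_j,\qquad \Var Z_j\le32(S_p+S_q)+8D_j.
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\Poi(\lambda)$. For $\lambda\le2$ we use $v_2(\lambda)\le\E\phi_2(\xi)^2\le\E\binom\xi2=\lambda^2/2$. For $\lambda\ge2$ we use $|\phi_2(\xi)-\sqrt{\lambda-1}|\le|\xi-\lambda|/\sqrt{\lambda-1}$, which gives $v_2(\lambda)\le\lambda/(\lambda-1)\le2$. In both cases $v_2(\lambda)\le2\min(\lambda,1)^2\le8m_1(\lambda)^2$. Since also $v_1\le m_1$, we have $v_j\le2$ and $v_j^2\le16m_1^2$ for both $j$.

The estimator $Z_j$ is a sum of $n$ independent terms. The $i$-th is a product of two independent variables with mean $d_i=m_j(\lambda_i)-m_j(\mu_i)$ and variance $\sigma_i^2=v_j(\lambda_i)+v_j(\mu_i)$. It has mean $d_i^2$ and variance
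\[
\sigma_i^4+2\sigma_i^2d_i^2\le32\big(m_1(\lambda_i)^2+m_1(\mu_i)^2\big)+8d_i^2.\qedhere
\]
\end{proof}

The second lemma shows that one of the two means is large when the distributions are far apart. Define
\[
\tau_1=\frac{s^2\epsilon^2}{220\,n},\qquad \tau_2=\frac{s\epsilon^2}{4608}.
\]

\begin{lemma}\label{l:signal}
If $\|p-q\|_1\ge\epsilon$, then $D_1\ge\tau_1$ or $D_2\ge\tau_2$.
\end{lemma}

\begin{proof}
Let $I=\{i:\max(\lambda_i,\mu_i)\le2\}$. Suppose first that $\sum_{i\in I}|\lambda_i-\mu_i|\ge s\epsilon/2$. Since $m_1'\ge e^{-2}$ on $[0,2]$, the Cauchy--Schwarz inequality gives $D_1\ge e^{-4}(s\epsilon/2)^2/n\ge\tau_1$.

Otherwise $\sum_{i\notin I}|\lambda_i-\mu_i|\ge s\epsilon/2$. For $\xi\sim\Poi(\lambda)$ we have $m_2'(\lambda)=\E[\phi_2(\xi+1)-\phi_2(\xi)]\ge0$. If $\lambda\ge1$, the event $1\le\xi\le4\lambda$ has probability at least $1-1/e-1/4>1/3$, and on this event the increment is at least $1/(4\sqrt\lambda)$. So $m_2'(\lambda)\ge1/(12\sqrt\lambda)$ for $\lambda\ge1$. For $i\notin I$, the upper half of the interval between $\lambda_i$ and $\mu_i$ lies in $[1,\lambda_i+\mu_i]$. Integrating over it gives
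\[
|m_2(\lambda_i)-m_2(\mu_i)|\ge\frac{|\lambda_i-\mu_i|}{24\sqrt{\lambda_i+\mu_i}}.
\]
As $\sum_i(\lambda_i+\mu_i)=2s$, Cauchy--Schwarz yields $D_2\ge(s\epsilon/2)^2/(576\cdot2s)=\tau_2$.
\end{proof}

\section{Quantum Protocol}

The proof of Theorem~\ref{th:main} uses two subroutines, constructed in Sections~\ref{sub:prefix} and~\ref{sub:approx}. Both use shared randomness, give their result to Alice, and succeed with probability at least $0.99$. Their cost bounds hold whether or not the inputs satisfy the promise.

\begin{theorem}\label{th:int}
Let $k\ge1$ be an integer and let $V,\Delta>0$. Suppose that Alice and Bob hold subsets $A$ and $B$ of a finite universe, with $|A|,|B|\le k$ and the promise $|A\cap B|\le V$. They can estimate $|A\cap B|$ with additive error $\Delta$ using $O(1+\sqrt{kV}/\Delta)$ qubits.
\end{theorem}

\begin{corollary}\label{cor:dist}
Let $R,\Delta>0$. If Alice and Bob hold vectors $x,y\in\RR^n$, they can estimate $\min(\|x-y\|^2,R)$ with additive error $\Delta$ using $O(1+R/\Delta)$ qubits.
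\end{corollary}

\subsection{Description of the Whole Protocol}

Let $A,A',B,B'$ be the supports of $X,X',Y,Y'$, and let $x,x',y,y'$ be the images of these four vectors under $\phi_2$. Then
\begin{align}
Z_1&=|A\cap A'|+|B\cap B'|-|A\cap B'|-|A'\cap B|,\label{eq:Z1}\\
Z_2&=\tfrac12\big(\|x-y'\|^2+\|x'-y\|^2-\|x-x'\|^2-\|y-y'\|^2\big).\label{eq:Z2}
\end{align}
Each line has two \emph{local} terms, known to one of the players, and two \emph{cross} terms. Set
\[
k=\min(n,t),\qquad V=\min(n,t,t^2U^2),\qquad V_0=10^6V,\qquad R=2V_0+2\tau_2.
\]
Let $\tilde Z_1=Z_1$. Let $\tilde Z_2$ be obtained from~(\ref{eq:Z2}) by replacing each squared distance by its minimum with $R$.

\begin{algorithm}[H]
\caption{\bf Quantum protocol for \CT}
\begin{algorithmic}[1]
\State Each player takes two disjoint batches of samples, of independent $\Poi(s)$ sizes, and forms their occurrence vectors. If a player runs out of samples, output ``FAR''.
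\State If $|A\cap A'|>100V$ or $|B\cap B'|>100V$, output ``FAR''.
\State Estimate the cross terms of $\tilde Z_1$ within $\tau_1/16$, using Theorem~\ref{th:int} with bounds $k$ and $V_0$.
\State Estimate the cross terms of $\tilde Z_2$ within $\tau_2/16$, using Corollary~\ref{cor:dist}.
\State For $j=1,2$, Bob sends his local term of $\tilde Z_j$, rounded to a multiple of $\tau_j/16$. Alice combines the four terms into an estimate $\hat Z_j$.
\State Output ``SAME'' if $\hat Z_1<\tau_1/2$ and $\hat Z_2<\tau_2/2$. Otherwise output ``FAR''.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Cost.} Put $b=\min(1,tU^2)$. Then $V=kb$; for $t\ge n$ this uses $U^2\ge1/n$. Step~5 takes $O(\log(2+V/\tau_j))$ bits for each $j$. Since $V\le k$, the total cost is
\[
O\Big(1+\frac{\sqrt{kV}}{\tau_1}+\frac V{\tau_2}\Big)
=O\Big(1+\frac{t\sqrt b}{t^2\epsilon^2/n}+\frac{nb}{t\epsilon^2}\Big)=O(1+\Gamma).
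\]

\emph{Correctness.} By~(\ref{ic}) we have $t\ge C/4$ and $V\ge1$, as well as
\begin{equation}\label{eq:snr}
\frac{\tau_1^2}{V}\ge\frac{\tau_1^2}{t}=\Omega(C^3),\qquad
\frac{\tau_2^2}{V}\ge\frac{\tau_2^2}{n}=\Omega(C^2).
\end{equation}
Think of each input as the start of an infinite sequence of samples, so that $X,X',Y,Y'$ have exactly the law of Section~\ref{sub:est}. By Chebyshev's inequality, Step~1 stops with probability at most $4/t\le0.01$.

The size $|A\cap A'|$ is a sum of independent indicators, and its mean is $S_p$. Suppose that $S_p>400V$. Then $p\ne q$, by~(\ref{eq:Sp}) and the promise. Chebyshev's inequality gives $|A\cap A'|>100V$ with probability at least $0.99$, and then the output is correct. The same holds if $S_q>400V$.

Now assume $S_p,S_q\le400V$. The cross terms of~(\ref{eq:Z1}) have mean at most $\sqrt{S_pS_q}\le400V$. By Lemma~\ref{l:noise}, $\E\|x-x'\|^2=2\sum_iv_2(\lambda_i)\le6400V$, and the same bound holds for $\|y-y'\|^2$. If $p=q$, it holds for the cross terms of~(\ref{eq:Z2}) too. By Markov's inequality, these four quantities (six if $p=q$) are all at most $V_0$, except with probability $0.04$.

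By Lemma~\ref{l:noise} and Chebyshev's inequality, the bound
\[
|Z_j-D_j|\le\tfrac18\max(D_j,\tau_j)
\]
fails with probability $O(V/\tau_j^2+1/\tau_j)$. By~(\ref{eq:snr}), this is at most $0.01$ for each $j$ when $C$ is large. The four subroutine calls fail with total probability at most $0.04$, and if they succeed then $|\hat Z_j-\tilde Z_j|\le\tau_j/4$. Assume that none of the failures listed so far occurs.

If $p=q$, then $S_p=S_q\le V$, so the condition of Step~2 holds with probability at most $0.02$. Outside this event, $\tilde Z_j=Z_j$ and $D_j=0$ give $\hat Z_j\le3\tau_j/8$ for both $j$. The output is ``SAME''.

If $\|p-q\|_1\ge\epsilon$, we may assume that the protocol passes Step~2. Lemma~\ref{l:signal} gives $Z_j\ge7\tau_j/8$ for some $j$. If a cross term of~(\ref{eq:Z2}) exceeds $R$, then $\tilde Z_2\ge(R-2V_0)/2=\tau_2$. Otherwise $\tilde Z_2=Z_2$. In either case $\hat Z_j\ge5\tau_j/8$ for some $j$, and the output is ``FAR''.

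The total probability of error is at most $0.01+0.04+0.02+0.04+0.02<1/5$.
\end{proof}

\subsection{Counting Equal Strings}\label{sub:prefix}

All the quantum communication takes place in the following task. Alice holds $x_1,\dots,x_N\in\{0,1\}^L$ and Bob holds $y_1,\dots,y_N\in\{0,1\}^L$, where $L\ge1$ and $N\ge4$ is a perfect square. For $0\le j\le L$, call $(i,j)$ \emph{alive} if $x_i$ and $y_i$ agree on their first $j$ bits. Let $f_j$ be the fraction of indices $i$ for which $(i,j)$ is alive. The promise is
\begin{equation}\label{eq:promise}
2^Lf_L+\sum_{j=0}^L2^{j/2}f_j\le200,
\end{equation}
and the goal is to estimate $z=2^{L/2}f_L\in[0,200]$.

\begin{lemma}\label{l:prefix}
For $0<\eta\le1/2$, under the promise~(\ref{eq:promise}), Alice can learn $z$ within $\eta$ with probability at least $0.9$, at cost $O\big(1/\eta+\log N\cdot\log^2(1/\eta)\big)$.
\end{lemma}

The cost does not depend on $L$. We prove the lemma after constructing a suitable Hamiltonian.

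Take the graph with vertices $(i,j)$, for $i\in[N]$ and $0\le j\le L$, and two kinds of edges. The vertices $(i,0)$ are joined as in the expander of Fact~\ref{f:exp}. For $j\ge1$, an edge $e_{ij}$ joins $(i,j-1)$ to $(i,j)$. We work in the space with an orthonormal basis indexed by the vertices and edges of this graph. Let $\rho=2^{1/4}$. Define an operator $\partial_0$ that vanishes on vertices and acts on edges by
\[
\partial_0\ket{\{i,i'\}}=\ket{i,0}-\ket{i',0}\quad(i<i'),\qquad
\partial_0\ket{e_{ij}}=\ket{i,j-1}-\rho^{-1}\ket{i,j}.
\]
Let $D$ be diagonal, with entry $(-1)^{x_{ij}+y_{ij}}$ at $e_{ij}$ and $1$ elsewhere. The operator $\partial=\partial_0(I+D)/2$ discards the edges on which the two players' bits differ. Let $\Pi_j$ be the projector onto the vertices $(i,j)$, $i\in[N]$. For $\theta\in[0,200]$ define
\[
H_\theta=\Pi_L-\theta\,\Pi_0+\partial+\partial^{T},\qquad
\psi=\frac1{\sqrt N}\sum_i\ket{i,0}.
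\]

\begin{lemma}\label{l:witness}
There is an absolute constant $W\ge1$ such that, under~(\ref{eq:promise}), some vector $w$ satisfies
\[
H_\theta w=(z-\theta)\psi,\qquad\langle\psi,w\rangle=1,\qquad\|w\|\le W.
\]
\end{lemma}

\begin{proof}
Put
\[
g=\frac1{\sqrt N}\sum_{(i,j)\text{ alive}}\rho^j\ket{i,j},\qquad
h=\frac{\rho^{2L}}{\sqrt N}\sum_{i:\,x_i=y_i}\ket{i,0},\qquad
\varphi_1=\frac{\rho^{2L}}{\sqrt N}\sum_{i:\,x_i=y_i}\ \sum_{j=1}^L\rho^{1-j}\ket{e_{ij}}.
\]
We have $\Pi_0g=\psi$. If $x_{ij}=y_{ij}$, then $(i,j-1)$ is alive exactly when $(i,j)$ is. These two facts give $\partial^Tg=0$. The inner sum in $\varphi_1$ telescopes under $\partial$ to $\ket{i,0}-\rho^{-L}\ket{i,L}$, so $\partial\varphi_1=h-\Pi_Lg$.

Since $\langle\psi,h\rangle=z$, the vector $z\psi-h$ is orthogonal to $\psi$ and has norm at most $\|h\|$. On the expander edges, $\partial$ is the oriented incidence matrix of the expander, whose product with its transpose is the Laplacian. By Fact~\ref{f:exp}, some $\varphi_0$ supported on these edges satisfies $\partial\varphi_0=z\psi-h$ and $\|\varphi_0\|^2\le\|h\|^2/c_0$.

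Let $w=g+\varphi_1+\varphi_0$. Then $\langle\psi,w\rangle=1$ and
\[
H_\theta w=\Pi_Lg-\theta\psi+(h-\Pi_Lg)+(z\psi-h)=(z-\theta)\psi.
\]
Finally, $\|g\|^2=\sum_j2^{j/2}f_j$, $\|h\|^2=2^Lf_L$ and $\|\varphi_1\|^2\le2^Lf_L/(1-\rho^{-2})$. All three are $O(1)$ by~(\ref{eq:promise}).
\end{proof}

The players represent a basis state $\ket\omega$ by $\ket\omega\ket\omega$, with one copy each. Alice can set up $\psi$ in this form by sending $O(\log N)$ qubits.

\begin{lemma}\label{l:sim}
In this representation, $e^{i\tau H_\theta}$ controlled by a qubit of Alice can be implemented with any fixed positive error at cost $O(1+|\tau|)$. Only Alice needs to know $\theta$ and $\tau$.
\end{lemma}

\begin{proof}
Let $H_0=\partial_0+\partial_0^T$, which does not depend on the inputs. Since $D\partial_0=\partial_0$, we have $\partial+\partial^T=(H_0+DH_0D)/2$. The matrix $H_0$ is symmetric with zero diagonal. It has $O(1)$ nonzero entries per row, all in $\{1,-1,-\rho^{-1}\}$. An edge colouring, refined according to these three values, writes it as a combination of $O(1)$ adjacency matrices $M$ of matchings. Each such $M$ is the average of the signed permutation matrices $M\pm(I-M^2)$. Also, $\Pi_j$ is the average of $I$ and $2\Pi_j-I$.

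Every diagonal entry of $D$ is a sign known to Alice times a sign known to Bob. Therefore $H_\theta=\sum_\ell c_\ell\Lambda_\ell$, with $O(1)$ terms, coefficients $0\le c_\ell=O(1)$ that are independent of the inputs, and
\[
\Lambda_\ell\ket\omega=a_\ell(\omega)\,b_\ell(\omega)\,\ket{\pi_\ell(\omega)}.
\]
Here $\pi_\ell$ is a fixed permutation, Alice knows the signs $a_\ell$, and Bob knows the signs $b_\ell$. Only the coefficients depend on $\theta$.

Alice runs the circuit of Fact~\ref{f:sim} and holds all its auxiliary qubits. To apply a controlled $\mathrm{SEL}$, she performs $\ket\omega\mapsto a_\ell(\omega)\ket{\pi_\ell(\omega)}$ on her copy, controlled on the index $\ell$ and the control qubit. She sends these $O(1)$ qubits to Bob. He does the same on his copy with $b_\ell$, and returns them. The inverse is handled in the same way, and $O(1)$ classical bits per call tell Bob which operation is due.
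\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:prefix}]
We first describe a test with parameters $\theta\in[0,200]$ and $\sigma>0$. Let $T=4W^2/\sigma$, and let $\tau$ be the sum of two independent uniform variables on $[-T,T]$. Then $\E e^{i\tau H_\theta}=F^2$, where $F=\sinc(TH_\theta)$ and $\sinc u=(\sin u)/u$. The Hadamard test for $e^{i\tau H_\theta}$ on $\psi$ thus accepts with probability $(1+\|F\psi\|^2)/2$. Let $w$ be given by Lemma~\ref{l:witness}.

Suppose that $|z-\theta|\ge\sigma$. Since $|u\sinc u|\le1$,
\[
\sigma\|F\psi\|\le\|FH_\theta w\|\le W/T,\qquad\text{so}\qquad\|F\psi\|\le\frac1{4W}.
\]
Suppose that $|z-\theta|\le\sigma/(8W^2)$. Since $|1-\sinc u|\le|u|$, we have $\|w-Fw\|\le T\|H_\theta w\|\le1/2$. Hence
\[
W\|F\psi\|\ge\langle F\psi,w\rangle=\langle\psi,Fw\rangle\ge\frac12,\qquad\text{so}\qquad\|F\psi\|\ge\frac1{2W}.
\]
The acceptance probabilities in the two cases are separated by an absolute constant. This remains true if we use Lemma~\ref{l:sim} with a small enough constant error. One run costs $O(1/\sigma+\log N)$ qubits.

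Let $\sigma_j=2^j\eta$ and $j_0=\lceil\log(200/\eta)\rceil$. The initial estimate $0$ is within $\sigma_{j_0}$ of $z$. For $j=j_0-1,\dots,0$, Alice improves an estimate within $2\sigma_j$ to one within $\sigma_j$, as follows. The possible values of $z$ form a subinterval of $[0,200]$ of length at most $4\sigma_j$. She covers it by a grid of $O(1)$ points with spacing at most $\sigma_j/(8W^2)$. At each grid point $\theta$ the players repeat the test with $\sigma=\sigma_j$ a total of $O(j+1)$ times, and accept or reject the point by comparing the observed frequency with a threshold. Except with probability $2^{-j}/20$, the point nearest to $z$ is accepted and all points at distance at least $\sigma_j$ are rejected. Alice takes any accepted point as her new estimate, and keeps the old one if there is none.

The total failure probability is at most $0.1$, and the cost is
\[
\sum_{j<j_0}O\Big((j+1)\Big(\frac1{2^j\eta}+\log N\Big)\Big)=O\Big(\frac1\eta+\log N\cdot\log^2\frac1\eta\Big).\qedhere
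\]
\end{proof}

\subsection{Intersection and Distance Approximation}\label{sub:approx}

The two subroutines follow from Lemma~\ref{l:prefix} by classical sketching. The first uses min-wise hashing~\cite{Bro97}, and the second uses random Fourier features~\cite{RR07}. It suffices to reach success probability $2/3$, since the median of $O(1)$ runs then achieves $0.99$.

\begin{proof}[Proof of Theorem~\ref{th:int}]
We may assume $V\le k$. We may also assume $\Delta<V$, as otherwise $0$ is a valid answer. The players pad their sets to size exactly $k$, using disjoint supplies of dummy elements. Then $J=|A\cap B|/|A\cup B|$ satisfies
\[
J\le V/k,\qquad|A\cap B|=\frac{2kJ}{1+J}.
\]
Set $L=1+\lfloor\log(k/V)\rfloor$, so that $2^{-L}\le V/k\le2^{1-L}$. Set $\eta=\Delta/(8\sqrt{kV})\le 1/8$ and $N=\lceil10/\eta\rceil^2$.

For each $i\in[N]$, the shared randomness supplies a uniformly random ordering of the padded universe and a uniformly random function from it to $\{0,1\}^L$. Let $x_i$ and $y_i$ be the values of the function on the first element of $A$ and of $B$, respectively. These two elements coincide with probability $J$. Hence
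\[
\E f_j=J+(1-J)2^{-j}\le3\cdot2^{-j}\qquad(0\le j\le L).
\]
The left-hand side of~(\ref{eq:promise}) has mean at most $3+3/(1-2^{-1/2})<14$, so the promise fails with probability at most $0.07$. Moreover $\Var z\le2^L\,\E f_L/N\le3/N$, so $|z-\E z|>\eta$ has probability at most $0.03$.

With probability at least $0.8$, Lemma~\ref{l:prefix} therefore gives $\E f_L$ within $2\eta2^{-L/2}$. Since $1-2^{-L}\ge1/2$, this gives $J$ within $4\eta2^{-L/2}$. Clip the estimate to $[0,1]$. The map $J\mapsto2kJ/(1+J)$ is $2k$-Lipschitz there, so the final error is at most $8k\eta2^{-L/2}\le\Delta$. The cost is $O(1/\eta+\log^3(1/\eta))=O(\sqrt{kV}/\Delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
We may assume $\Delta<R$. For $i\in[N]$, the players share a centred Gaussian vector $g_i$ with covariance $(2/R)I$ and a uniform angle $\vartheta_i\in[0,2\pi)$. Alice privately draws a sign $a_i$ with mean $\cos(\langle g_i,x\rangle+\vartheta_i)$. Bob draws $b_i$ in the same way from $y$. Writing $\kappa=\exp(-\|x-y\|^2/R)$, we have
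\[
\E[a_ib_i]=\tfrac12\,\E\cos\langle g_i,x-y\rangle=\tfrac12\kappa,\qquad
\Pr[a_i=b_i]=\tfrac12+\tfrac14\kappa.
\]
For a suitable $N=O(R^2/\Delta^2)$, the fraction of agreements is within $\Delta/(24R)$ of its mean with probability at least $0.9$. Apply Theorem~\ref{th:int} to the sets $\{(i,a_i)\}$ and $\{(i,b_i)\}$, with $k=V=N$ and error $N\Delta/(24R)$. This costs $O(R/\Delta)$ qubits and gives $\kappa$ within $\Delta/(3R)$. The desired value is $-R\ln\max(\kappa,1/e)$, which is an $eR$-Lipschitz function of $\kappa$.
\end{proof}

\section{Quantum Lower Bound}

We now turn to Theorem~\ref{th:lb}. Fix a protocol of cost $c$ for \CT, and say that it accepts when it outputs ``SAME''.

The uniform distributions on two disjoint sets of size $\lfloor n/2\rfloor$ have norm at most $\sqrt{3/n}\le U$ and are at distance $2$. Without communication Alice cannot tell which of them Bob has, so $c\ge1$. It is therefore enough to prove $c+1=\Omega(\Gamma)$ when $\Gamma$ exceeds a large absolute constant $\Gamma_0$. In that case
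\begin{equation}\label{eq:small}
t\epsilon^2/n\le1/\Gamma_0.
\end{equation}
Together with~(\ref{ic}) this gives $\sqrt n\ge C\Gamma_0$, so we may take both $n$ and $t$ to be large.

\subsection{Poisson Reduction}

Let $(P,Q)$ be a random pair of nonnegative vectors in $\RR^n$, and write $p=P/\|P\|_1$ and $q=Q/\|Q\|_1$. We call it a \emph{SAME ensemble} if, with probability at least $0.99$,
\[
\|P\|_1\ge2t,\qquad\|Q\|_1\ge2t,\qquad\max_ip_i\le U^2,\qquad p=q.
\]
A \emph{FAR ensemble} is defined in the same way, with $\|p-q\|_1\ge\epsilon$ as the last condition. The third condition implies $\|p\|_2\le U$. The \emph{counts} of an ensemble are $X_i\sim\Poi(P_i)$ for Alice and $Y_i\sim\Poi(Q_i)$ for Bob, all independent given $(P,Q)$.

Given their counts, the players list the corresponding samples in random order and run the protocol on the first $t$ of them, padding arbitrarily if there are too few. If $\|P\|_1\ge2t$, Alice has too few with probability at most $2/t$. Otherwise her $t$ samples are independent with law $p$. The same holds for Bob. So the acceptance probabilities on a SAME ensemble and on a FAR ensemble differ by at least
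\begin{equation}\label{eq:gap}
\frac13-0.02-\frac8t\ge\frac14.
\end{equation}

\subsection{Main Technical Result}

We use two kinds of \emph{source}, each a pair $(u,v)$ with correlation coefficient $r$. In the \emph{binary source} with parameter $0<\beta\le1/2$, both $u$ and $v$ are bits with mean $\beta$. In the \emph{Gaussian source} they are jointly Gaussian and standard, and we set $\beta=1/2$. Both sources exist for all $r\in[-\beta,1]$.

\begin{theorem}\label{th:corr}
Suppose that Alice and Bob receive the first and second components of any finite number of independent pairs from one of these sources. They convert them without communication, using private and shared randomness, into inputs of a protocol of cost $c$ with prior entanglement. Let $F(r)$ be the acceptance probability of this fixed procedure when the correlation is $r$. If $r_0,r_1\in[-\beta/2,1/4]$ and $|F(r_1)-F(r_0)|\ge1/4$, then
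\[
c+1=\Omega\Big(\frac{\sqrt\beta}{|r_1-r_0|}\Big).
\]
\end{theorem}

\begin{proof}
Fix the shared randomness of the conversion, and write $\mathbf u,\mathbf v$ for the two strings. Average the vectors of Fact~\ref{f:fac} over the private randomness. The acceptance probability becomes $\langle a(\mathbf u),b(\mathbf v)\rangle$, where $a$ and $b$ have norm at most $2^{c+1}$ everywhere.

Expand $a$ and $b$ in the usual orthonormal product basis $\{\chi_S\}$: the $\beta$-biased characters for the binary source, and the Hermite polynomials for the Gaussian one. With $|S|$ the degree of $\chi_S$, the expectation $\E[\chi_S(\mathbf u)\chi_T(\mathbf v)]$ is $r^{|S|}$ if $S=T$ and $0$ otherwise~\cite[Chapters 8 and 11]{OD14}. Hence
\[
\E\langle a(\mathbf u),b(\mathbf v)\rangle=\sum_Sr^{|S|}\langle\hat a(S),\hat b(S)\rangle,
\qquad
\sum_S|\langle\hat a(S),\hat b(S)\rangle|\le4^{c+1},
\]
where the inequality follows from Cauchy--Schwarz and Parseval. Averaging over the shared randomness gives $F(r)=\sum_{j\ge0}F_jr^j$ with $\sum_j|F_j|\le4^{c+1}$.

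Let $f$ be the truncation of this series at degree $d=2c+7$. On $[-\beta,1/2]$ we have $|f-F|\le4^{c+1}2^{-d}=1/32$. On this interval $F$ is a probability, so $|f|\le2$. For $r\in[-\beta/2,1/4]$ we have $(r+\beta)(1/2-r)\ge\beta/8$, and Fact~\ref{f:bern} gives $|f'(r)|\le2d\sqrt{8/\beta}$. Therefore
\[
\frac3{16}\le|f(r_1)-f(r_0)|\le2d\sqrt{8/\beta}\;|r_1-r_0|.\qedhere
\]
\end{proof}

\subsection{Closeness Testing Reduction}

It remains to turn a source into the counts of a SAME ensemble at one value of the correlation, and of a FAR ensemble at a nearby value. The construction depends on the number of samples per element.

\begin{lemma}\label{l:sparse}
Let $t\le n/32$ and $\beta=\min(1/2,2tU^2)$. There are a number $0<r_1\le512t\epsilon^2/n$ and a conversion of the binary source, without communication, that produces the counts of a FAR ensemble when $r=0$ and of a SAME ensemble when $r=r_1$.
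\end{lemma}

\begin{proof}
Put $\lambda=4t/n$ and $\eta=2\epsilon\le1$. The bounds $t\le n/32$ and $U^2\ge9/n$ give $\beta\ge4\lambda$. Put $w=\lambda/(4\beta)\le1/16$.

\emph{The ensembles.} Treat the elements $i$ independently. With probability $w$ the element is \emph{heavy}, and $P_i=Q_i=\beta$. Otherwise it is \emph{light}, and
\[
P_i=\lambda(1+\eta\sigma_i),\qquad Q_i=\lambda(1+\eta\sigma_i')
\]
for uniform signs $\sigma_i,\sigma_i'$. The two signs are equal in the first ensemble and independent in the second.

The mass $\|P\|_1$ has mean $\lambda n(5/4-w)\in[4t,5t]$. Its variance is at most $5t/2$, because all entries are at most $\beta\le 1/2$. So $\|P\|_1,\|Q\|_1\in[2t,6t]$ with probability $1-O(1/t)$, and then $\max_ip_i\le\beta/(2t)\le U^2$. This shows that the first ensemble is a SAME ensemble.

In the second, each pattern of signs occurs on at least $15n/64$ light elements in expectation. With probability $1-O(1/n)$, each occurs on at least $n/5$ of them. By symmetry assume $\|P\|_1\le\|Q\|_1$. A light element with $(\sigma_i,\sigma_i')=(1,-1)$ has $p_i-q_i\ge2\lambda\eta/(6t)$. Thus
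\[
\|p-q\|_1=2\sum_i\max(p_i-q_i,0)\ge2\cdot\frac n5\cdot\frac{2\lambda\eta}{6t}=\frac{8\eta}{15}\ge\epsilon,
\]
and we have a FAR ensemble.

\emph{The conversion.} Let $\alpha=\Poi(\beta)$ and $\pi_\pm=\Poi(\lambda(1\pm\eta))$. Put $\pi=(\pi_++\pi_-)/2$ and $\delta=(\pi_+-\pi_-)/2$. The pairs $(X_i,Y_i)$ are independent, and their laws in the two ensembles are
\[
\nu_{\rm FAR}=w\,\alpha\otimes\alpha+(1-w)\,\pi\otimes\pi,\qquad
\nu_{\rm SAME}=\nu_{\rm FAR}+(1-w)\,\delta\otimes\delta.
\]
The term $\delta\otimes\delta$ comes from the light elements, but we will generate it as a perturbation of the heavy part. Let $\kappa=2\lambda\eta$ and define
\[
K_u=\alpha+\frac{u-\beta}{\kappa}\,\delta\qquad(u\in\{0,1\}).
\]
These are probability distributions. Their total mass is $1$, so we only need to check nonnegativity. The value $\delta(j)$ is half the integral of $\frac{d}{dx}(e^{-x}x^j/j!)$ over an interval of length $\kappa$ contained in $[0,\beta/2]$. For $j=0$ the derivative lies in $[-1,0]$. For $j\ge1$ it equals $e^{-x}x^{j-1}(j-x)/j!$, which lies in $[0,\beta^{j-1}/j!]$ because $j2^{1-j}\le1$. Using $e^{-\beta}\ge1/2$, we obtain
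\[
0\le-\frac{\delta(0)}\kappa\le\frac12\le\alpha(0),\qquad
0\le\frac{\beta\,\delta(j)}\kappa\le\frac{\beta^j}{2\,j!}\le\alpha(j)\quad(j\ge1).
\]
So $K_0$ and $K_1$ are nonnegative.

For each element, the players use one pair $(u,v)$ from the source and one shared coin. With probability $1-w$ they sample independently from $\pi$. With probability $w$, Alice samples from $K_u$ and Bob from $K_v$. Since $\E[(u-\beta)(v-\beta)]=r\beta(1-\beta)$, the resulting law is
\[
\nu_{\rm FAR}+\frac{w\,r\,\beta(1-\beta)}{\kappa^2}\;\delta\otimes\delta.
\]
It equals $\nu_{\rm FAR}$ at $r=0$, and $\nu_{\rm SAME}$ at
\[
r_1=\frac{(1-w)\kappa^2}{w\beta(1-\beta)}\le32\lambda\eta^2=\frac{512\,t\epsilon^2}{n}.
\]
By~(\ref{eq:small}), $r_1\le1/4$, so this is an admissible correlation.
\end{proof}

When there are many samples per element we use the Gaussian source. Typical counts are generated by splitting one Gaussian into many, an operation known as Gaussian cloning~\cite{BBH18}. Unusually large counts are again absorbed by heavy elements.

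\begin{lemma}\label{l:dense}
Let $t>n/32$. There are a number $0<r_1=O(t\epsilon^2/n)$ and a conversion of the Gaussian source, without communication, that produces the counts of a FAR ensemble when $r=-r_1$ and of a SAME ensemble when $r=r_1$.
\end{lemma}

\begin{proof}
Put $m=\lfloor n/2\rfloor$, $\lambda=2t/m$, $M=\lceil9\lambda\rceil$ and $\eta=21\epsilon$. Since $\lambda>1/8$, we have $2\le M=O(t/n)$. By~(\ref{eq:small}) we may assume $M\eta^2\le1/4$. Set
\[
r_1=\frac{M\eta^2}{1+M\eta^2},\qquad\text{so that}\qquad\eta^2\le r_1\le\frac14\quad\text{and}\quad r_1=O(t\epsilon^2/n).
\]

\emph{The ensembles.} They are indexed by $\sigma\in\{1,-1\}$. Form $m$ blocks of two elements, give rate $0$ to the leftover element if there is one, and treat the blocks independently. With probability $1/2$ a block is \emph{heavy}, and both $P$ and $Q$ equal $(2\lambda,2\lambda)$ on it. Otherwise it is \emph{light}. In that case draw a standard Gaussian $G$ and put $\theta=2\Phi(\eta G)-1$, where $\Phi$ is the standard normal distribution function. On the block, let
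\[
P=\tfrac\lambda2(1+\theta,\,1-\theta),\qquad Q=\tfrac\lambda2(1+\sigma\theta,\,1-\sigma\theta).
\]
We always have $2t=\lambda m\le\|P\|_1=\|Q\|_1\le4\lambda m$, and $\max_ip_i\le2/m\le U^2$. So $\sigma=1$ gives a SAME ensemble.

A block is light with $|G|\ge1$ with probability $1-\Phi(1)>0.158$. Hence at least $m/7$ blocks are of this kind, with probability $1-O(1/m)$. For these, concavity gives $|\theta|\ge\eta(2\Phi(1)-1)\ge2\eta/3$. When $\sigma=-1$, a light block contributes $2\lambda|\theta|$ to $\|P-Q\|_1$. Therefore
\[
\|p-q\|_1\ge\frac m7\cdot\frac{4\lambda\eta}3\cdot\frac1{4\lambda m}=\frac\eta{21}=\epsilon,
\]
and we have a FAR ensemble.

\emph{The law of one block.} Describe the samples in a block by their numbers $a$ for Alice and $b$ for Bob, and by strings $x\in\{\pm1\}^a$ and $y\in\{\pm1\}^b$ that say which element each sample is. The law of $(a,b)$ does not depend on $\sigma$. The total rate per player is $\lambda$ in a light block and $4\lambda$ in a heavy one. So the probability $\ell$ that the block is light, given $(a,b)$, satisfies
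\begin{equation}\label{eq:odds}
\frac{\ell}{1-\ell}=e^{6\lambda}\,4^{-(a+b)}.
\end{equation}
Given $(a,b)$, the density of $(x,y)$ with respect to the uniform distribution is
\begin{equation}\label{eq:target}
1-\ell+\ell\,\nu_\sigma(x,y),\qquad\text{where}\qquad
\nu_\sigma(x,y)=\E_\theta\prod_{j\le a}(1+\theta x_j)\prod_{j\le b}(1+\sigma\theta y_j).
\end{equation}
For each block the players draw $(a,b)$ from shared randomness. They must then generate~(\ref{eq:target}) from one Gaussian pair $(u,v)$ of correlation $\sigma r_1$, without knowing $\sigma$. All choices between branches below are made with shared randomness.

\emph{The conversion when $a+b\le M$.} With probability $1-\ell$ they output independent uniform strings. Otherwise they form the vectors
\[
\xi=\sqrt{\tfrac{1+M\eta^2}{M}}\;u\,\one+\zeta,\qquad
\xi'=\sqrt{\tfrac{1+M\eta^2}{M}}\;v\,\one+\zeta'
\]
in $\RR^M$. Here $\one$ is the all-ones vector, and $\zeta,\zeta'$ are private centred Gaussian vectors with covariance $I-\one\one^T/M$. Both $\xi$ and $\xi'$ have covariance $I+\eta^2\one\one^T$, and their cross-covariance is $\sigma\eta^2\one\one^T$. So $(\xi,\xi')$ has the law of $(\eta G\one,\sigma\eta G\one)$ plus independent standard Gaussian noise in every coordinate. In this description, the signs of the coordinates are independent given $G$, with means $\theta$ for Alice and $\sigma\theta$ for Bob. Alice outputs her first $a$ signs and Bob his first $b$. This has density $\nu_\sigma$, as required.

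\emph{The conversion when $a+b>M$.} Now $e^{6\lambda}\le2^{9\lambda}\le2^{a+b}$, and~(\ref{eq:odds}) gives $2^{a+b}\ell\le1-\ell$. Write $x_S=\prod_{j\in S}x_j$, and let $\bar\nu=(\nu_1+\nu_{-1})/2$, which is a probability density. Since $\theta$ is symmetric,
\[
\nu_\sigma(x,y)=\bar\nu(x,y)+\sigma\sum_{S,T}\E\big[\theta^{|S|+|T|}\big]\,x_Sy_T,
\]
where $S\subseteq[a]$ and $T\subseteq[b]$ range over sets of odd size.

The signs $\sgn u$ and $\sgn v$ are uniform, with correlation $\sigma r'$ for $r'=\frac2\pi\arcsin r_1\ge\frac2\pi\eta^2$. As $|\theta|\le\min(1,\sqrt{2/\pi}\,\eta|G|)$, we have $0\le\E[\theta^{|S|+|T|}]\le\E\theta^2\le r'$. The numbers
\[
\omega_{S,T}=\ell\,\E\big[\theta^{|S|+|T|}\big]/r'
\]
are therefore nonnegative, and their sum is at most $2^{a+b}\ell\le1-\ell$. The players proceed as follows.
\begin{itemize}
\item With probability $\ell$, they draw $(x,y)$ with density $\bar\nu$ from shared randomness.
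\item With probability $\omega_{S,T}$, Alice draws a uniform $x$ subject to $x_S=\sgn u$, and Bob draws a uniform $y$ subject to $y_T=\sgn v$. The density of this pair is $\E[(1+x_S\sgn u)(1+y_T\sgn v)]=1+\sigma r'x_Sy_T$.
\item With the remaining probability, they output independent uniform strings.
\end{itemize}
The resulting density is $\ell\bar\nu+(1-\ell)+\sigma r'\sum_{S,T}\omega_{S,T}\,x_Sy_T$, which equals~(\ref{eq:target}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
If $t\le n/32$, run the protocol after the conversion of Lemma~\ref{l:sparse}. By~(\ref{eq:gap}), Theorem~\ref{th:corr} applies with $r_0=0$, and gives
\[
c+1=\Omega\Big(\frac{\sqrt\beta}{r_1}\Big)=\Omega\Big(\frac n{t\epsilon^2}\min(1,U\sqrt t)\Big)=\Omega(\Gamma).
\]
If $t>n/32$, use Lemma~\ref{l:dense} instead. Theorem~\ref{th:corr} applies with $\beta=1/2$ and $r_0=-r_1$, and gives $c+1=\Omega(n/(t\epsilon^2))=\Omega(\Gamma)$.
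\end{proof}

\appendix

\section{Protocols without Shared Randomness}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:private}]
\emph{Upper bound.} The value $t_0=\lceil Cn/\epsilon^2\rceil$ satisfies~(\ref{ic}), and with $t_0$ samples the protocol of Theorem~\ref{th:main} has cost $O(1)$. By discarding samples we may thus assume $t\le t_0$. Let each player first shuffle the samples privately. For every value of the shared randomness, the acceptance probability then depends only on the two occurrence vectors, which take at most $(t+1)^{2n}$ values.

We now use Newman's argument~\cite{New91}. By Hoeffding's inequality and a union bound, there is a list of $O(n\log t)$ values of the shared randomness such that a uniform choice from the list changes each of these acceptance probabilities by at most $0.1$. Alice makes this choice privately and sends it to Bob. This takes $\log(n\log t_0)+O(1)=O(\log n+\log\log(1/\epsilon))$ bits, and the success probability is at least $0.7$.

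\emph{Lower bound.} Theorem~\ref{th:lb} gives $\Omega(\Gamma+1)$. Suppose that there are $N$ distributions of norm at most $U$ at pairwise distance at least $\epsilon$. By sampling privately, the players can use a protocol for \CT{} to decide equality on a set of size $N$. Without shared resources, the bounded-error quantum complexity of a total function is at least a constant times the logarithm of its deterministic complexity~\cite{Kre95}. The cost is therefore $\Omega(\log\log N)$.

Let $m=\lfloor n/2\rfloor$. By the Gilbert--Varshamov bound, there is a binary code of length $m$, distance at least $m/4$ and size $2^{\Omega(n)}$. Each codeword selects one element from each of $m$ disjoint pairs. The uniform distributions on the selected sets have norm $1/\sqrt m\le U$ and pairwise distance at least $1/2$. This gives $\Omega(\log n)$.

Finally, take the mixtures of the uniform distributions on two disjoint sets of size $m$, with the weight of the first a multiple of $\epsilon$. There are at least $1/\epsilon$ of them, they have norm at most $1/\sqrt m$, and their pairwise distances are at least $2\epsilon$. This gives $\Omega(\log\log(1/\epsilon))$.
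\end{proof}

\end{document}
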